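# CONTINUOUS-TIME NETWORK FLOWS WITH TIME LAGS ON SERIES-PARALLEL NETWORKS: A TIGHT CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction and Review of the Literature.

In this paper we determine how fast an extension of Joneja and Roundy's network flow algorithm can be. Their algorithm solves a continuous-time flow problem on a tree in time $O(NB)$, up to a logarithmic factor, where $N$ is the number of nodes and $B$ is the size of the input. They close by asking for a fast version that accepts time lags and any network without directed circuits. Such networks arise when lot splitting is combined with assembly. They add that near-optimal solutions would serve their purpose.

Our results assume the Formula Hypothesis, which says that satisfiability of Boolean formulas cannot be decided exponentially faster than by exhaustive search. Under this hypothesis we prove the following for every $\epsilon>0$ and every constant $c$.

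1. No such extension runs in time $O(N^{1-\epsilon}B+N^c)$. This holds even if the network is series-parallel (its treewidth is at most two) and every supply function but one has at most three linear pieces. It holds even if the optimal cost is wanted only to within an arbitrarily large factor.

2. For series-parallel networks with horizon $T$ and polynomially bounded integer data, time expansion takes time $(NT)^{1+o(1)}$, and neither exponent can be lowered. Both $O(N^{1-\epsilon}T+N^c)$ and $O(NT^{1-\epsilon}+T^c)$ are impossible.

3. The Lagrangian job shop problem that motivated the algorithm, with $N$ operations and $K$ pieces in the machine prices, cannot be solved exactly in time $O((N+K)^{3-\epsilon})$. This holds even for series-parallel precedence networks.

Trees have treewidth one, so the obstruction appears at the next possible width. The proof makes an optimal cut evaluate a formula. The cut time of one node encodes a truth assignment, and the cut times of other nodes extract its bits and combine them. Two things make this delicate. Our networks cannot pass a computed quantity to more than one place, so each bit must be recomputed whenever it is needed. The computation also has a cost, which is much larger than the answer and must be cancelled without knowing the answer.

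**Review of the Literature.**

Dynamic programs for problems that generalize the dual problem on trees are given by Sourd (2005) and by Kolmogorov, Pock and Rolínek (2016). Möhring et al. (2003) solve the scheduling form of the dual problem on any network by one minimum cut in a time-expanded network. Hoppe and Tardos (2000) solve flow problems with piecewise constant capacities and unlimited storage in polynomial time. Chawla and Sheridan (2026) report a best bound of $\mu^{3+o(1)}$ for $\mu$ capacity pieces, apart from logarithms of the data, and give an algorithm with better dependence on $\mu$ for uniform transit times. Without storage the problem is NP-hard (Bläsius, Feilhauer and Westenfelder (2023)). We know of no earlier superlinear lower bound for Joneja and Roundy's problem with lags, or for the value of a maximum flow over time with unlimited storage.

Several of our ideas have precedents. Disser and Skutella (2019), building on Zadeh (1973), make one parameter of a flow problem run through exponentially many bit vectors. Their counter is not series-parallel. Recursions that multiply the number of pieces by a large factor while using a constant number of copies go back to Carstensen (1983). Goldschlager, Shaw and Staples (1982) use geometrically scaled weights to make a flow problem evaluate a circuit. Splitting the variables into two groups is due to Williams (2005), and Abboud et al. (2016) proposed basing lower bounds on formulas rather than on clauses of bounded width. That distinction now matters, because the Exponential Time Hypothesis, and with it its strong form, has been reported refuted (see MIT Hardness Group et al. (2026)). We use neither.

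**Overview of the Paper.**

Section 2 states the problem and the hypothesis. Section 3 relates flows to cuts and records the upper bound. Section 4 contains the construction, and Section 5 derives the lower bounds from it. Section 6 gives our conclusions. The appendix proves the cubic bound for the job shop problem.

## Section 2. Problem Formulation and Preliminaries.

An instance consists of a directed network $\mathcal G=(\mathcal N,\mathcal A)$ without parallel arcs, an integer horizon $T$, an integer lag $p(m,n)\in[0,T]$ for each arc, and a cumulative net supply function $s(n,t)$ for each node. These functions are continuous and piecewise linear on $[0,T]$, have integer breakpoints and slopes, and vanish at $t=0$. Material that leaves $m$ at time $t$ reaches $n$ at time $t+p(m,n)$. The problem is

$$\text{(P)}\qquad \min\ \sum_n\,[x(n,0)+x(n,T)]$$

subject to $x(n,t)\ge0$ and

$$s(n,t)+\sum_{(m,n)\in\mathcal A}y(m,n,t-p(m,n))-\sum_{(n,k)\in\mathcal A}y(n,k,t)=x(n,t)-x(n,0)\tag{1}$$

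for all $n$ and all $t\in[0,T]$. Each cumulative flow $y(m,n,t)$ is non-decreasing and right-continuous, is zero for $t\le0$, and is constant for $t\ge T-p(m,n)$. Joneja and Roundy treat the case of a tree with zero lags.

We call a network *series-parallel* if its underlying undirected graph has treewidth at most two. A graph that becomes a forest when one node is removed has this property. The property is preserved by deleting an edge, by subdividing an edge, and by adding a node adjacent to the two ends of an edge.

An instance is *simple* if it meets three conditions:

- $\mathcal G$ is series-parallel and has no directed circuit.
- All but one of the supply functions have at most three pieces.
- All numbers are at most $(NT)^{c_0}$ in absolute value, where $c_0$ is an absolute constant determined by the proof of Theorem 2.

A simple instance has $O(N)$ arcs, and its size is $B=O(N+T)$. Running times refer to a random access machine with words of logarithmic length.

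**The Formula Hypothesis.** There is no $\delta>0$ such that satisfiability of formulas over $\wedge,\vee,\neg$ with $\nu$ variables and size $L$ can be decided in time $2^{(1-\delta)\nu}L^{O(1)}$.

This hypothesis is implied by the corresponding one for conjunctive normal forms of unrestricted width. Kundu et al. (2026) list the latter among the hypotheses that the recent algorithms do not rule out. Our reductions are deterministic. The lower bounds therefore cover randomized algorithms if the hypothesis is assumed for them too.

**Notation**

$N$: the number of nodes.

$B$: the number of arcs plus the total number of pieces of the supply functions.

$\Phi(\alpha,\beta)$: a formula of size $L$, with $\alpha\in\{0,1\}^d$, $\beta\in\{0,1\}^r$, $d,r\ge1$ and $\nu=d+r$.

$\sigma^*$: the maximum over $\alpha$ of the number of $\beta$ for which $\Phi(\alpha,\beta)$ is true.

$T_0=2^{d+1}$ and $\ell=\lceil\sqrt d\,\rceil$.

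$\Gamma$: a factor of the form $L^{O(1)}2^{O(\sqrt\nu)}$, not necessarily the same at each occurrence.

$q^+=\max(q,0)$ and $q^-=\max(-q,0)$.

## Section 3. Duality and Cuts.

A *cut* assigns a time $C(n)\in[0,T]$ to each node so that

$$C(n)\le C(m)+p(m,n)\qquad\text{for all }(m,n)\in\mathcal A.\tag{2}$$

Its *value* is $\sum_n s(n,C(n))$. Let $V$ be the least value of a cut. The following theorem is the usual time-expansion argument, and we include it for completeness.

**Theorem 1.** The value $V$ is attained by an integer cut, and the optimal cost of (P) is $\sum_n s(n,T)-2V$. An optimal flow and an optimal cut can be obtained from one maximum flow in a static network with $O((N+|\mathcal A|)T)$ arcs.

**Proof.** Summing (1) at $t=T$ shows that a feasible flow costs $\sum_n s(n,T)+2\sum_n x(n,0)$. Now sum (1) at the times $t=C(n)$ of a cut. Arc $(m,n)$ contributes
$$y(m,n,C(n)-p(m,n))-y(m,n,C(m)),$$
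which is at most zero by (2). Hence $\sum_n x(n,0)\ge -V$.

For the converse, create a vertex $(n,j)$ for each node $n$ and each $j=1,\dots,T$, with net supply $b(n,j)=s(n,j)-s(n,j-1)$. Add uncapacitated arcs from $(n,j)$ to $(n,j+1)$, and from $(m,j)$ to $(n,j+p(m,n))$ for $(m,n)\in\mathcal A$, whenever both ends exist. Send a maximum flow from the supplies to the demands.

By the max-flow min-cut theorem, the unmet demand is the maximum of $-b(Z)$ over the vertex sets $Z$ that no arc enters. These are exactly the sets $\{(n,j):j\le C(n)\}$ with $C$ an integer cut, and $b(Z)$ is the value of $C$. The unmet demand is thus $-V'$, where $V'\ge V$ is the least value of an integer cut.

Let $x(n,0)$ be the total unmet demand at node $n$, and keep unused supplies where they are until time $T$. Spread each arc flow evenly over its unit interval. Then $x(n,t)$ is non-negative at integer times and linear between them. The resulting flow is feasible and has $\sum_n x(n,0)=-V'\le -V$. So $V'=V$ and the flow is optimal. □

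A maximum flow in a network with $M$ arcs and polynomially bounded integer capacities can be computed deterministically in time $M^{1+o(1)}$ (van den Brand et al. (2023), following Chen et al. (2022)). Series-parallel instances with polynomially bounded data can therefore be solved in time $(NT)^{1+o(1)}$.

By a *cut problem* we mean the minimization of $\sum_n f_n(C(n))$ over all cuts, where the $f_n$ are supply functions plus constants. By Theorem 1, a cut problem has an integer optimal solution.

## Section 4. Encoding a Formula in (P).

**Median Forests.**

A *median forest* is a forest of rooted trees in which each leaf is either a *time leaf* or a *zero leaf*. Every other node $g$ is a *gate*. It has a list of $\tau(g)$ *terms* $(a,q)$, where $\tau(g)$ is odd, $a$ is a child of $g$, and $q$ is an integer. One child may appear in many terms. This is what will keep the trees small.

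Given a time $\theta$, a time leaf has value $\theta$ and a zero leaf has value $0$. The value $\operatorname{val}(g)$ of a gate is the median of the numbers $\operatorname{val}(a)+q$ over its terms. Its *spread* is
$$\sum_{(a,q)}|\operatorname{val}(g)-\operatorname{val}(a)-q|.$$

Each gate and each zero leaf has a positive even weight $W$. We require that
$$W(a)\ge\tau(g)W(g)\tag{3}$$
whenever $a$ is a child of $g$ other than a time leaf. Some of the root gates are designated as *outputs*. For real numbers $C(n)$ on the nodes, put

$$J(C)=\sum_{\text{gates }g}W(g)\sum_{(a,q)}|C(g)-C(a)-q|+\sum_{\text{zero leaves }a}W(a)|C(a)|+\sum_{\text{outputs }g}C(g).$$

**Lemma 1.** Among all real $C$ that equal $\theta$ on the time leaves, $J$ is minimized by $C=\operatorname{val}$.

**Proof.** If an odd number of reals $z_i$ have median $z$, then
$$\sum_i|t-z_i|\ge\sum_i|z-z_i|+|t-z|\qquad\text{for every }t.$$
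Start from any $C$ and visit the gates and zero leaves, children before parents, resetting each $C(a)$ to $\operatorname{val}(a)$. Suppose that $C(a)$ moves by $\Delta$. The children of $a$ have already been reset, so the summand belonging to $a$ falls by at least $W(a)\Delta$.

If $a$ has a parent $g$, the summand of $g$ rises by at most $\tau(g)W(g)\Delta$. If $a$ is an output, the last sum rises by at most $\Delta$. Nothing else changes. By (3), $J$ never increases. □

**Extracting Bits from a Time.**

For $1\le i\le d+1$, let $w_i(\theta)$ be the distance from $\theta$ to the nearest multiple of $2^{i+1}$, and put
$$u_i=\frac{\theta+w_i}{2},\qquad v_i=\frac{\theta-w_i}{2}.$$
For $\theta\in[0,T_0]$ both numbers lie in $[0,\theta]$, and $u_{d+1}=\theta$, $v_{d+1}=0$. If $i<j$ then $\theta\equiv\pm w_j \pmod{2^{j+1}}$ and $0\le w_j\le2^j$. Therefore

$$w_i=\min\{\,|w_j-k2^{i+1}| : 0\le k\le 2^{j-i-1}\}.\tag{4}$$

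We define median trees $U_i$ and $V_i$, and use the same symbols for their roots. The tree $U_{d+1}$ is a time leaf and $V_{d+1}$ is a zero leaf. For $i\le d$ let $j=\min(i+\ell,d+1)$. Each of $U_i$ and $V_i$ is a gate whose two children are its own copies of $U_j$ and $V_j$. Its terms are
$$(U_j,-k2^i)\quad\text{and}\quad(V_j,k2^i)\qquad\text{for }0\le k\le2^{j-i-1},$$
together with one extra term. The extra term is $(U_j,0)$ for $U_i$ and $(V_j,0)$ for $V_i$.

**Lemma 2.** For $\theta\in[0,T_0]$ the values of $U_i$ and $V_i$ are $u_i$ and $v_i$. For $i\le d$ both roots have spread

$$\sum_{k=0}^{2^{j-i-1}}|w_j-k2^{i+1}|+\frac{w_j-w_i}{2}.\tag{5}$$

Each tree has depth at most $\ell$, at most $2^\ell+3$ terms per gate, and $2^{O(\sqrt d)}$ terms in all.

**Proof.** We use downward induction on $i$. The two terms with index $k$ have the values
$$\frac\theta2\pm\frac{w_j-k2^{i+1}}2.$$
By (4), the two middle entries among all these pairs are $v_i$ and $u_i$. Since $w_j\ge w_i$, we have $u_j\ge u_i$ and $v_j\le v_i$. The extra term therefore makes the median $u_i$ in one case and $v_i$ in the other.

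The median lies between the two members of every pair, so pair $k$ contributes $|w_j-k2^{i+1}|$ to the spread. The extra term contributes $(w_j-w_i)/2$. Finally, the trees are binary and have depth at most $\lceil d/\ell\rceil\le\ell$. □

Now let $\theta$ be an odd integer in $[0,T_0]$. Every $w_i$ is odd and $w_1=1$, so $V_1$ has the value $\rho=(\theta-1)/2$. For $1\le i\le d$ define
$$\alpha_i(\theta)=\begin{cases}1,&w_{i+1}>2^i,\\0,&w_{i+1}<2^i.\end{cases}$$
By (4), $w_{i+1}$ equals $w_i$ if $\alpha_i=0$ and equals $2^{i+1}-w_i$ if $\alpha_i=1$. Thus $\alpha(\theta)$ determines $\theta=w_{d+1}$. The map $\theta\mapsto\alpha(\theta)$ is consequently a bijection from the $2^d$ odd times onto $\{0,1\}^d$. It is the familiar Gray code.

We represent *false* by the value $\rho$ and *true* by the value $\rho+1$.

**Evaluating the Formula.**

By Spira (1971), $\Phi$ can be converted in polynomial time into an equivalent formula of depth $D=O(\log L)$, with binary $\wedge$ and $\vee$ and with literals or constants at the leaves. We negate such formulas by De Morgan's laws, which preserve depth. Every tree used in the following procedure is a fresh copy.

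**Procedure Build**

Input: A formula $\phi$ in the variables $\alpha$, and an even weight $W$.

Output: A median forest, and one root gate in it, called the returned gate.

*Step 1: Constants.* If $\phi$ is a constant $b\in\{0,1\}$, return a gate with the single term $(V_1,b)$.

*Step 2: Literals.* If $\phi=\alpha_i$, return a gate with the terms $(U_{i+1},-2^{i-1})$, $(V_1,0)$ and $(V_1,1)$. If $\phi=\neg\alpha_i$, replace the first term by $(V_{i+1},2^{i-1})$.

In Steps 1 and 2 the returned gate has weight $W$, and the weights below it are defined by equality in (3).

*Step 3: Connectives.* Suppose that $\phi=\psi\vee\chi$ or $\phi=\psi\wedge\chi$. For each of the four pairs $(\psi',\chi')\in\{\psi,\neg\psi\}\times\{\chi,\neg\chi\}$ do the following.

- Call Build$(\psi',3W)$ and Build$(\chi',3W)$, obtaining gates $a$ and $a'$.
- Create a gate of weight $W$ with the terms $(a,0)$, $(a',0)$ and a third term. The third term is $(a,1)$ for $\vee$ and $(a,-1)$ for $\wedge$.

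Return the gate created for $(\psi,\chi)$.

*(Comment: The other three gates remain as unused roots. They make the total spread independent of the truth values.)*

End of Procedure Build.

Let $\mathcal F$ be the union of the forests Build$(\neg\Phi(\cdot,\beta),2)$ over all $\beta\in\{0,1\}^r$. Its outputs are the gates returned by these $2^r$ calls. Condition (3) holds, and $\mathcal F$ has at most $2^r8^D2^{O(\sqrt d)}\le2^r\Gamma$ terms.

For odd $\theta$, let $\sigma(\theta)$ be the number of $\beta$ for which $\Phi(\alpha(\theta),\beta)$ is true. Then $\max_\theta\sigma(\theta)=\sigma^*$.

**Lemma 3.** In time $2^r\Gamma$ one can compute continuous piecewise linear functions $E_0,\dots,E_d$, integer-valued at the integers, with the following properties.

(a). $E_0$ is affine. For $i\ge1$, the function $E_i$ has period $2^{i+\ell+1}$ and its breakpoints are multiples of $2^i$.

(b). For odd $\theta\in[0,T_0]$, all values in $\mathcal F$ lie in $[0,T_0]$, and
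$$J(\operatorname{val})=E(\theta)-\sigma(\theta),\qquad\text{where }E=E_0+\dots+E_d.$$

**Proof.** Fix an odd $\theta$. We show by induction that the gate returned for $\phi$ has value $\rho+\phi(\alpha(\theta))$, and we compute the spreads along the way.

A gate of Step 1 has value $\rho+b$ and spread zero.

In Step 2 put $\eta=w_{i+1}-2^i$, an odd integer. For the literal $\alpha_i$, the three terms have the values $(\theta+\eta)/2$, $(\theta-1)/2$ and $(\theta+1)/2$. Their median is $\rho+\alpha_i(\theta)$. For $\neg\alpha_i$, the number $\eta$ is replaced by $-\eta$. In both cases the spread is

$$\frac{|w_{i+1}-2^i|+1}{2}.\tag{6}$$

In Step 3, let the inputs represent $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ in turn. The gate for $\vee$ then represents $0,1,1,1$, with spreads $1,1,2,1$. The gate for $\wedge$ represents $0,0,0,1$, with spreads $1,2,1,1$. This completes the induction. The four gates created in one execution of Step 3 receive each input pair exactly once. Their weighted spreads therefore add up to $5W$, whatever $\theta$ and $\beta$ are.

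The output values add up to $2^{r-1}(\theta+1)-\sigma(\theta)$. Let $E_0$ be $2^{r-1}(\theta+1)$ plus the sum of all the constants $5W$. For $i\ge1$ let $E_i$ be the sum of two products:

- expression (5), times the total weight of the roots of all copies of $U_i$ and $V_i$;
- expression (6), times the total weight of the gates of Step 2 with index $i$.

This accounts for every gate, so (b) holds.

Regard (5) and (6) as functions of a real $\theta$. Their breakpoints are multiples of $2^i$. They have periods $2^{j+1}$ and $2^{i+2}$, both of which divide $2^{i+\ell+1}$. This gives (a). Integrality holds because the weights are even. To compute $E_i$ we add up weights in $\mathcal F$ and tabulate one period, which has at most $2^{\ell+1}$ pieces. □

**Theorem 2.** Given $\Phi$, one can construct in time $(2^d+2^r)\Gamma$ a simple instance of (P) with $N\le2^r\Gamma$ and $T=2^{d+1}+2$ whose optimal cost is exactly $2\sigma^*$. In this instance $\sum_n s(n,T)=0$.

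**Proof.** The construction has two stages.

**Claim 1:** There is a cut problem (Q) with horizon $T_0$ and optimal value $-\sigma^*$, on a connected series-parallel network without directed circuits, in which every $f_n$ but one is affine.

**Proof of Claim 1:** Merge the time leaves of $\mathcal F$ into a single node $h$. Removing $h$ leaves a forest, so the resulting graph is series-parallel. It is connected, because every tree of $\mathcal F$ contains a copy of $V_1$ and hence a time leaf.

For each term $(a,q)$ of each gate $g$, add a node $e$, an arc $(e,g)$ with lag $q^+$, and an arc $(e,a)$ with lag $q^-$. Add to the objective

$$W(g)\,[\,2C(e)-C(g)-C(a)+|q|\,].\tag{7}$$

The constraints (2) on $e$ say that
$$C(e)\ge\max\{C(g)-q^+,\ C(a)-q^-\}.$$
This maximum lies within the horizon, since one of $q^+$ and $q^-$ is zero. The best choice of $C(e)$ equals it, and turns (7) into $W(g)|C(g)-C(a)-q|$.

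Delete the original edges of $\mathcal F$. The network remains connected and series-parallel. Every arc leads from a new node to an old one, so there is no directed circuit. Add $W(a)C(a)$ to the objective for each zero leaf $a$, and $C(g)$ for each output $g$. So far the objective is affine, and minimizing it over the new nodes gives $J(C)$, which is non-negative.

Let $H=\sum_{i=0}^d\max_{[0,T_0]}E_i$. Complete the objective by adding $F(C(h))$, where

$$F(\theta)=H\cdot\operatorname{dist}(\theta,\,2\mathbb Z+1)-E(\theta).\tag{8}$$

By Theorem 1 it suffices to consider integer values of $\theta=C(h)$. If $\theta$ is even then $F(\theta)\ge0$, so the objective is non-negative. If $\theta$ is odd then $F(\theta)=-E(\theta)$, and Lemmas 1 and 3 show that the least objective value is $-\sigma(\theta)$. The optimal value is therefore $-\sigma^*$. **End of Proof of Claim 1.**

**Claim 2:** Problem (Q) can be converted into an instance of (P) with horizon $T=T_0+2$ in which $\sum_n s(n,T)=0$ and $V=-\sigma^*$.

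**Proof of Claim 2:** Define $\tilde f_n(t)=f_n(t-1)$ on $[1,T-1]$. Put $\tilde f_n(0)=\tilde f_n(T)=0$ and interpolate linearly on the two end intervals. Let
$$M=\sum_n\max_t|\tilde f_n(t)|,\qquad \kappa(t)=\min(t,1)+(t-T+1)^+.$$
Start from the objective $\sum_n\tilde f_n(C(n))$. For each arc $(m,n)$ of (Q), add a node $e'$ with zero-lag arcs $(e',m)$ and $(e',n)$, and add

$$M\,[\,2\kappa(C(e'))-\kappa(C(m))-\kappa(C(n))\,]\tag{9}$$

to the objective. Let $s(n,\cdot)$ be the sum of all contributions that depend on $C(n)$. Then $s(n,0)=0$ for every node, and $\sum_n s(n,T)=0$.

Since $\kappa$ is non-decreasing, minimizing (9) over $C(e')$ gives $M|\kappa(C(m))-\kappa(C(n))|$. An integer cut for which one of these penalties is positive has non-negative value, by the choice of $M$.

Suppose instead that all the penalties vanish. By connectivity, the nodes of (Q) are all at time $0$, or all at time $T$, or all in $[1,T-1]$. The first two cases have value zero. The cuts in the third case are those of (Q), shifted by one unit. Hence $V=\min(0,-\sigma^*)=-\sigma^*$. **End of Proof of Claim 2.**

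By Theorem 1 the optimal cost is $2\sigma^*$. The nodes $e'$ keep the network series-parallel and create no directed circuit. Except at $h$, the supply functions have breakpoints only at $1$ and $T-1$.

The number of nodes is linear in the number of terms of $\mathcal F$. Tabulating $F$ takes time $2^d\Gamma$, and the remaining work takes time $2^r\Gamma$. The weights are at most $2\cdot3^{D+1}(2^\ell+3)^\ell$, so every number in the instance is $2^{O(D+d+r)}$. Step 3 makes four calls for each operand, so $N\ge2^r4^D$. Since also $T>2^d$, every number is $(NT)^{O(1)}$ and the instance is simple. □

Table 1 illustrates the extraction of a bit when $d=2$. Its last row is the value of the gate for the literal $\alpha_1$, and equals $\rho+\alpha_1$.

**Table 1: An Example**

| $\theta$ | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| $w_2$ | 1 | 3 | 3 | 1 |
| $(\alpha_1,\alpha_2)$ | (0,0) | (1,0) | (1,1) | (0,1) |
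| $u_2$ | 1 | 3 | 4 | 4 |
| $v_1=\rho$ | 0 | 1 | 2 | 3 |
| median of $u_2-1,\ v_1,\ v_1+1$ | 0 | 2 | 3 | 3 |

## Section 5. Lower Bounds on the Running Time.

**Theorem 3.** Assume the Formula Hypothesis, and let $0<\epsilon<1$ and $c\ge1$. No algorithm decides whether a simple instance of (P) has optimal cost zero in any of the times
$$O(N^{1-\epsilon}T+N^c),\qquad O(NT^{1-\epsilon}+T^c),\qquad O(N^{1-\epsilon}B+N^c).$$
The same is true of computing an optimal cut, and of approximating the optimal cost to within any finite factor.

**Proof.** Suppose that the first bound is achieved. Given a formula with $\nu\ge2$ variables, take $r=\lceil\nu/(2c)\rceil$ and $d=\nu-r$, and apply Theorem 2. The optimal cost is zero if and only if the formula is unsatisfiable. Constructing the instance and running the algorithm takes time
$$\left(2^r+2^{\nu-r}+2^{\nu-\epsilon r}+2^{cr}\right)\Gamma\ \le\ 2^{(1-\epsilon/(2c))\nu}\,\Gamma .$$
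This contradicts the hypothesis, for any $\delta<\epsilon/(2c)$.

For the second bound, exchange the choices of $d$ and $r$. Since $B=O(N+T)$, the third bound implies the first with $\max(c,2)$ in place of $c$.

An optimal cut yields the optimal cost in a further $O(B)$ steps, which the construction time absorbs. An approximation to within a finite factor distinguishes zero from a positive number. □

The first two bounds show that the $(NT)^{1+o(1)}$ algorithm of Section 3 has the best exponent in each parameter.

The third bound separates series-parallel networks with lags from the networks of Joneja and Roundy. Consider a simple instance on a tree with zero lags, and take the exceptional node as the root. By their bound on breakpoints, every function computed below the root has $O(N)$ pieces. Their algorithm then takes time $O((B+N^2)\log N)$, a running time that Theorem 3 excludes for simple instances in general.

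The construction also applies to the standard discrete model of flows over time.

**Corollary.** Consider maximum flows over time with unlimited storage, constant transit times, and piecewise constant capacities having $\mu$ pieces in all. Under the Formula Hypothesis, the maximum flow value cannot be computed in time $O(\mu^{2-\epsilon})$ for any $\epsilon>0$.

**Proof.** We may assume $\epsilon<1$. Apply Theorem 2 with $|d-r|\le1$, and give each arc a capacity equal to the total supply. Add a source and a sink. Join the source to each node $n$ with capacity $b(n,j)^+$ in period $j$, and join $n$ to the sink with capacity $b(n,j)^-$. These arcs have zero transit time.

We have $\mu=O(N+T)\le2^{\nu/2}\Gamma$. By the proof of Theorem 1, the maximum flow falls short of the total demand by $-V=\sigma^*$. Satisfiability could thus be decided in time $2^{(1-\epsilon/2)\nu}\Gamma$. □

## Section 6. Conclusions.

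Under the Formula Hypothesis, an extension of Joneja and Roundy's algorithm to cycles and lags cannot improve on their $O(NB)$ bound by any power of $N$. On series-parallel networks with polynomially bounded integer data, the worst-case complexity in terms of $N$ and $T$ is that of time expansion. Accepting a relative error in the cost of (P) does not help.

The results have three limits. They do not exclude fast algorithms whose error is a small fraction of the total supply. They use both cycles and lags, and say nothing about series-parallel networks with zero lags. Finally, the matching upper bound depends on $T$. We do not know whether time close to $NB$ is attainable when $T$ is much larger than $B$.

## References

Abboud, A., T. D. Hansen, V. Vassilevska Williams and R. Williams (2016). Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proc. STOC*. arXiv:1511.06022.

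Bläsius, T., A. Feilhauer and J. Westenfelder (2023). Dynamic flows with time-dependent capacities. arXiv:2302.07657.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS*.

Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

Chawla, S. and K. Sheridan (2026). Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*.

Disser, Y. and M. Skutella (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* 15.

Goldschlager, L. M., R. A. Shaw and J. Staples (1982). The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21.

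Hoppe, B. and É. Tardos (2000). The quickest transshipment problem. *Mathematics of Operations Research* 25.

Joneja, D. and R. Roundy. A continuous-time network flow problem arising from machine scheduling: an algorithm. Manuscript, Columbia University and Cornell University.

Kolmogorov, V., T. Pock and M. Rolínek (2016). Total variation on a tree. *SIAM Journal on Imaging Sciences* 9.

Kundu, M., F. Panolan, S. Saurabh, J. Xue and M. Zehavi (2026). After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch (2026). ETH is dead, long live SH. arXiv:2611.02650.

Möhring, R. H., A. S. Schulz, F. Stork and M. Uetz (2003). Solving project scheduling problems by minimum cut computations. *Management Science* 49.

Sourd, F. (2005). Optimal timing of a sequence of tasks with general completion costs. *European Journal of Operational Research* 165.

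Spira, P. M. (1971). On time-hardware complexity tradeoffs for Boolean functions. *Proc. Fourth Hawaii International Conference on System Sciences*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5.

## Appendix: The Lagrangian Job Shop Problem

Joneja and Roundy arrive at (P) by replacing the machine capacities of a job shop with prices. Operation $k$ has a processing time $p_k>0$ and a machine type $m_k$. Each type $m$ has a non-negative, piecewise constant price $\lambda(m,t)$. We set the tardiness weights to zero and require every operation to be performed within a given horizon. In terms of start times $S_k$, the relaxed problem is

$$\text{(LJSP)}\qquad\min\ \sum_k\int_{S_k}^{S_k+p_k}\lambda(m_k,t)\,dt,$$

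subject to $S_{k'}\ge S_k+p_k$ whenever $k$ precedes $k'$.

Let $N$ now be the number of operations and $K$ the total number of price pieces. Many operations can share one price function, so the associated flow problem can have $B=\Theta(NK)$. On forests, the bound $O(NB)$ thus becomes $O(N^2K)$. We show that an extension to lot splitting with assembly cannot lower this cubic exponent. The reason is that the function $F$ in (8), although long, is built from periodic parts.

**Theorem 4.** Under the Formula Hypothesis, the optimal cost of (LJSP) cannot be computed in time $O((N+K)^{3-\epsilon})$ for any $\epsilon>0$. This holds even if the precedence network is series-parallel, no chain has more than three operations, the data are integers bounded by a polynomial in $N$, and the horizon is $O(N^2)$.

**Proof.** We may assume $\epsilon<1$. Add at most two unused variables so that $\nu=3r$, and take $d=2r$. Put $R=2^r$, so that $T_0=2R^2$. We begin with problem (Q) of Claim 1, but we never tabulate all of $F$.

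*Step 1: Split $F$.* Let $F_1$ consist of the first term of (8), the functions $-E_i$ with $i\ge1$ and $i+\ell+1\le r$, and a constant chosen so that $F_1(0)=0$. Let $F_2=F-F_1$.

By Lemma 3(a), $F_1$ has period $R$. The functions $E_i$ with $i\ge1$ that remain in $F_2$ have $i\ge r-\ell$. Hence $F_2$ has at most $T_0/2^{r-\ell}=2^{r+\ell+1}$ pieces on $[0,T_0]$.

Define $Y(t)=F_1(t-T_0)$ for $t\in[T_0,T_0+R]$, and $Y(t)=0$ elsewhere. This function is continuous and has at most $R+2$ pieces. With $q_j=T_0-jR$ we have

$$F_1(\theta)=\sum_{j=0}^{2R-1}Y(\theta+q_j)\qquad\text{for }\theta\in[0,T_0].\tag{10}$$

Both $Y$ and $F_2$ can be computed in time $2^r\Gamma$.

*Step 2: Share $F_1$ among $2R$ nodes.* Extend the horizon of (Q) to $T=2T_0$, and replace $F$ by $F_2$ at the node $h$. Let $W'$ be the largest absolute slope of $Y$. For $0\le j<2R$ add a node $k_j$ and the cost
$$Y(C(k_j))+W'\,|C(k_j)-C(h)-q_j|,$$
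realizing the absolute value by a new node $e$ as in (7).

If $\theta=C(h)\le T_0$, this cost is least at $C(k_j)=\theta+q_j\in[0,T]$. By (10), the new nodes together contribute $F_1(\theta)$. On $[T_0,T]$, extend $F_2$ by a single piece, steep enough that $F_2\ge2R\max|Y|$ on $[T_0+1,T]$. Integer cuts with $C(h)>T_0$ then have non-negative value. As in Claim 1, the optimal value is $-\sigma^*$.

The network is still series-parallel, and every arc leads from a node of type $e$ to a node that is not of type $e$. Assign all additive constants to $h$. The nodes $k_j$ then have one common cost function, $Y(t)-W't$. The cost of $h$ has at most $2^r\Gamma$ pieces, and all other costs are affine.

*Step 3: Turn nodes and arcs into operations.* Put $O_n=3T$ for the nodes of type $e$, and $O_n=0$ for the others. Each node $n$ becomes an operation with processing time $T$. We write its start time as $S_n=O_n+C(n)$.

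Each arc $(e,n)$ becomes an operation with processing time $2T-p(e,n)$, on a machine type whose price is zero. It follows $n$ and precedes $e$. It can be scheduled if and only if
$$S_e\ge S_n+3T-p(e,n),$$
which is exactly (2). The horizon is $5T$. The precedence network is a reversed subdivision of the network of Step 2, so it is series-parallel, and its chains have at most three operations.

The nodes $k_j$ share one machine type, and every other node has its own. Let $\Lambda$ be the largest absolute slope of any cost function $f_n$. The price for the type of node $n$ is
$$\begin{cases}\Lambda-f_n'(t-O_n),&O_n\le t<O_n+T,\\ \Lambda,&O_n+T\le t<O_n+2T,\\ 2\Lambda TN+1,&\text{otherwise.}\end{cases}$$
If $C(n)\in[0,T]$, operation $n$ costs
$$\Lambda T-f_n(T)+f_n(C(n)),$$
which is at most $2\Lambda T$.

Some optimal schedule is integer. Indeed, replacing every $S_k$ by $\lfloor S_k+\xi\rfloor$, with a single $\xi$ uniform on $[0,1)$, preserves feasibility and expected cost. An integer schedule with some $C(n)\notin[0,T]$ costs more than $2\Lambda TN$. It is therefore worse than a schedule with $C\equiv0$. It follows that the optimal cost of (LJSP) is
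$$\sum_n[\Lambda T-f_n(T)]-\sigma^*,$$
from which satisfiability can be read off.

*Step 4: Count.* The size $N+K$ and the construction time are at most $2^r\Gamma=2^{\nu/3}\Gamma$. Since $N\ge R\,4^D$, the horizon $20R^2$ is $O(N^2)$ and all numbers are bounded by a polynomial in $N$. An algorithm with running time $O((N+K)^{3-\epsilon})$ would decide satisfiability in time $2^{(1-\epsilon/3)\nu}\Gamma$, contrary to the hypothesis. □

For the instances described in Theorem 4 the exponent three is exact. The time-expanded network of Möhring et al. (2003) has a number of arcs proportional to the horizon times the size of the precedence network, which here is $O(N^3)$. One maximum flow computation therefore solves these instances in time $(N+K)^{3+o(1)}$.
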